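# Counting the Sensors Needed for Blind Identification of Multiple Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several graph filters driven by one unknown input can be identified from their outputs when every node is observed. We ask how many nodes actually have to be observed if the input is arbitrary. For $M$ generic filters of order $L$, the answer is governed by $\rho=(L-1)/(M-1)$ and by the geometry of the graph. On the $d$-regular tree, with any weights and integer $\rho$, the minimum over all sensor placements is exactly
$$(L+\rho)(d-1)^\rho+2\sum_{i=0}^{\rho-1}(d-1)^i.$$
It is $\Theta(L(d-1)^\rho)$ on large random $d$-regular graphs and $\Theta(L+\rho^D)$ on $D$-dimensional lattices. On a bounded-degree expander with $N$ nodes and generic weights, filters of order proportional to $M\log N$ already require $\Omega(N/(M\log N)^2)$ sensors. On any graph with generic weights, the sensors reveal nothing unless some of them are concentrated behind a bottleneck. The lower bounds hold for every algorithm, and the upper bounds are attained by linear algebra.

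## I. Introduction

A linear process that spreads through a network by local exchanges is described by a graph filter, that is, a polynomial in a matrix supported on the edges [2]. Often the signal that started the process is unknown, and the filter has to be identified blindly. Zhu, Iglesias, Marques, and Segarra [1] showed that no model of the input is needed when several filters share it. Coprime filters of order $L$ are determined up to scale once the input contains $2L-1$ distinct graph frequencies. Their method takes the graph Fourier transform of each output, so it reads every node.

The classical problem behind [1] has no such requirement. A window of $O(L)$ samples identifies a multi-channel system, however long the signal is [3], [4]. This suggests a question: *what replaces the window on a graph, and how large must it be?*

Earlier work does not answer it. Blind identification of graph filters, including from partial observations, has been studied for sparse inputs [6], [7]. Compressive multi-channel deconvolution uses Fourier samples and sparse filters [8], and multi-channel image restoration uses full rectangular windows [5]. Recent results on linear systems and directed networks assume sparse inputs [9] or information on input statistics [10]. Local sampling schemes [11], [15] concern signals that are sparse in frequency. For arbitrary inputs on graphs, we know of neither a guarantee from a subset of nodes nor a lower bound beyond parameter counting.

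*Contributions and paper organization:* Section II formulates the problem. Section III shows that it is enough to observe the $\lceil\rho\rceil$-hop neighborhood of $L+\lceil\rho\rceil$ suitable nodes, whatever the size of the network. It also gives necessary conditions that apply to every placement. Section IV determines the number of sensors exactly on regular trees when $\rho$ is an integer, and up to constant factors on lattices and random regular graphs. It also gives a nearly linear lower bound on expanders. Section V treats snapshots of a single process, Section VI gives numerical values, and Section VII concludes.

*Notation:* $\mathcal N_j(A)$ is the set of nodes within distance $j$ of $A$, and $\partial A=\mathcal N_1(A)\setminus A$. The indicator of node $v$ is $\delta_v$, and $\mathcal C$ is the space of finitely supported signals. *Generic* means outside a set of Lebesgue measure zero.

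## II. Preliminaries and Problem Formulation

### A. Graphs and Graph Filters

Graphs are undirected, finite or countable, and have finite degrees. A graph shift operator (GSO) is a real symmetric matrix $S$ whose off-diagonal entries are nonzero exactly on the edges. Its diagonal is arbitrary. A property holds for *generic weights* if it holds almost surely when the edge weights and diagonal entries are independent and have densities.

We call $S$ *free* if $g(S)u\neq0$ for every nonzero polynomial $g$ and every nonzero $u\in\mathcal C$. Equivalently, $S$ has no finitely supported eigenvector.

A filter bank is a vector $p=(p_1,\dots,p_M)$ of polynomials of degree less than $L$. Its outputs are $y_m=p_m(S)x$. Throughout, $2\le M\le L$ and
$$\rho=\frac{L-1}{M-1},\qquad r=\lfloor\rho\rfloor,\qquad \mu=\lceil\rho\rceil,\qquad n=L+\mu. \tag{1}$$

### B. Classical Subspace Identification

Let $T(p)$ be the Sylvester map $(q_1,\dots,q_M)\mapsto\sum_m q_mp_m$. It takes polynomials of degree at most $\mu$ to polynomials of degree less than $n$. The following standard fact underlies the subspace method [4]. We include a proof because Section V reuses it.

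**Proposition 1.** *For generic $p$, the map $T(p)$ is onto, and every bank $\hat p$ with $\ker T(p)\subseteq\ker T(\hat p)$ is a scalar multiple of $p$.*

*Proof.* Take $p_m=z^{e_m}$ with $e_m=\lfloor(m-1)\rho\rfloor$. The exponents run from $0$ to $L-1$ with gaps at most $\mu$, so $T(p)$ is onto. The identities $z^{e_{m+1}-e_m}p_m-p_{m+1}=0$ give $M-1$ kernel vectors that are independent over $\mathbb R(z)$. Where a fixed maximal minor of $T(p)$ is nonzero, the kernel has a basis rational in $p$. Both properties therefore hold generically.

It follows that $\hat p=gp$ for a rational function $g$. Generically the $p_m$ have no common root and their largest degree is $L-1$, so $g$ is constant. ∎

### C. Problem Formulation

**Problem 1.** *Given $S$ and the values of $y_1,\dots,y_M$ on a finite set $W$ of sensors, find $p$ up to a scalar, with no assumption on $x$.*

The data depend only on the entries of $x$ in $\mathcal N_{L-1}(W)$. We call $W$ *identifying* if, for generic $(p,x)$, every pair $(\hat p,\hat x)$ giving the same data has $\hat p$ proportional to $p$. The *sensor number* $\sigma$ is the smallest size of an identifying set.

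At the other extreme, $W$ is *uninformative* if for generic $\hat p$ the map from $\hat x$ to the data is onto $\mathbb R^{M|W|}$. In that case almost every filter bank explains any data exactly. Otherwise $W$ is *informative*.

## III. Sensor Sets on Arbitrary Graphs

### A. Sufficient Conditions

The next proposition supplies inputs that are locally rich. It does not use the symmetry of $S$.

**Proposition 2.** *Let $S$ be free and let $U\subset\mathcal C$ have dimension $k$. There are distinct reals $\zeta_1,\dots,\zeta_k$ and signals $x_1,\dots,x_k$ with $x_i^\top S=\zeta_ix_i^\top$ that are linearly independent as functionals on $U$.*

*Proof.* Fix $0\ne u\in\mathcal C$, and suppose that $u=(S-\zeta)b_\zeta$ with $b_\zeta\in\mathcal C$ for uncountably many $\zeta$. Infinitely many $b_\zeta$ then have the same support, so there is a nontrivial relation $\sum_ic_ib_{\zeta_i}=0$. Applying $\prod_j(S-\zeta_j)$ gives $g(S)u=0$ with $g=\sum_ic_i\prod_{j\ne i}(z-\zeta_j)\neq0$. This contradicts freeness.

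Hence $u\notin(S-\zeta)\mathcal C$ for all but countably many $\zeta$. For such $\zeta$, some linear functional on $\mathcal C$, that is, some signal $x$, vanishes on $(S-\zeta)\mathcal C$ but not on $u$. Choose the $x_i$ successively, each time with a new $\zeta$ and a nonzero $u\in U$ annihilated by the previous signals. ∎

The graph counterpart of a window is the space
$$\mathcal U(W)=\{u:\ u,Su,\dots,S^\mu u\text{ are supported on }W\}.$$
It contains $\delta_v$ whenever $\mathcal N_\mu(v)\subseteq W$.

**Theorem 1.** *The set $W$ is identifying if:*

*i) $S$ is free and $\dim\mathcal U(W)\ge n$, or*

*ii) all edge weights have the same sign and $W\supseteq\mathcal N_\mu(P)$ for a shortest path $P$ with $n$ nodes.*

*Proof.* We first find $u_1,\dots,u_n\in\mathcal U(W)$ such that
$$K(x)=[u_i^\top S^lx]_{1\le i\le n,\ 0\le l<n}$$
is invertible for some $x$, and hence for generic $x$.

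In case i), take independent $u_i$, apply Proposition 2 to their span, and let $x=\sum_jx_j$. Then $K(x)=[u_i^\top x_j][\zeta_j^l]$ is a product of invertible matrices. In case ii), write $P=(v_1,\dots,v_n)$ and take $u_i=\delta_{v_i}$ and $x=\delta_{v_1}$. Then $K(x)$ is triangular, and each diagonal entry is a nonempty sum of nonzero terms of one sign.

Let $Y$ have the entry $(S^ju_i)^\top y_m$ in row $i$ and column $(m,j)$, for $0\le j\le\mu$. This matrix is computable from the data, and
$$Y=K(x)T(p). \tag{2}$$
Generically $Y$ has rank $n$. If $(\hat p,\hat x)$ gives the same data, then $Y=K(\hat x)T(\hat p)$, so $K(\hat x)$ is invertible too. Thus $\ker T(\hat p)=\ker Y=\ker T(p)$, and Proposition 1 applies. ∎

The proof is a local version of the subspace method: compute $\ker Y$, then solve $\sum_mq_m\hat p_m=0$ for all $q\in\ker Y$. The same argument with an $L\times L$ matrix $K(x)$ shows that $L$ sensors suffice on these graphs when a generic input is *known*.

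### B. Necessary Conditions

Theorem 1 observes whole neighborhoods. A scattered placement might do better by exploiting cancellations, and the main task is to rule this out.

A *relation* is a tuple $(a_1,\dots,a_M)$ of signals supported on $W$ such that
$$\sum_{m=1}^Mp_m(S)a_m=0. \tag{3}$$
Let $\kappa_S(W)$ be the minimum over $p$ of the dimension of the space of relations. Generic $p$ attain it. For symmetric $S$, the relations form the orthogonal complement of the attainable data. Hence $W$ is uninformative exactly when $\kappa_S(W)=0$.

We also use this definition for nonsymmetric matrices supported on the edges and the diagonal. Three properties follow directly from (3).

- **(K1)** $\kappa$ is additive over direct summands of $S$.
- **(K2)** $\kappa$ is unchanged by $S\mapsto\varepsilon\Gamma S\Gamma^{-1}$, where $\varepsilon\ne0$ and $\Gamma$ is diagonal and invertible.
- **(K3)** Given $S_0$, we have $\kappa_S(W)\le\kappa_{S_0}(W)$ outside the zero set of a polynomial in finitely many entries of $S$ that is nonzero at $S_0$. This polynomial is a minor of the system (3).

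For a polynomial $f$ of degree $r$, let $\mathcal B_f$ be the space of signals $b$ supported on $\mathcal N_{(M-2)r}(W)$ such that $f(S)b$ is supported on $W$.

**Proposition 3.** *The following hold, and ii) and iii) do not need symmetry.*

*i) If $W$ is identifying, then $\kappa_S(W)\ge ML-1=(M-1)(L+\rho)$.*

*ii) $\kappa_S(W)\le(M-1)\dim\mathcal B_f$ for every $f$ of degree $r$.*

*iii) If $S$ is free, then $\kappa_S(W)\le(M-1)\max\{|W|-r,0\}$.*

*Proof.* i) Put $N'=|\mathcal N_{L-1}(W)|$. The polynomial map from $(p,x)$ to the data has constant rank near a generic point. Its fiber there has dimension at least $ML+N'-M|W|$. If $W$ is identifying, this fiber consists locally of the pairs $(\alpha p,(x+x')/\alpha)$, where $x'$ produces zero data under $p$. Its dimension is then $1+N'-M|W|+\kappa_S(W)$. Comparing the two dimensions gives the claim.

ii) Take $p_m=f^{m-1}$, which has degree less than $L$. Given a relation, set $b_j=\sum_{m>j}f(S)^{m-j-1}a_m$. Then
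$$b_0=b_M=0,\qquad a_j=b_{j-1}-f(S)b_j.$$
If $b_{j-1}=0$, then $b_j\in\mathcal B_f$. Imposing $b_1=0,\dots,b_{M-1}=0$ in turn therefore lowers the dimension by at most $\dim\mathcal B_f$ each time. At the end only the zero relation is left.

iii) Apply Proposition 2 to the space $U$ of signals supported on $W$. Let $k=\min\{r,|W|\}$ and choose $f$ vanishing at $\zeta_1,\dots,\zeta_k$. The map $b\mapsto f(S)b$ embeds $\mathcal B_f$ in the subspace of $U$ annihilated by $x_1,\dots,x_k$. That subspace has dimension $|W|-k$, and ii) applies. ∎

For generic weights, the conditions above take a combinatorial form.

**Theorem 2.** *For generic weights on any graph, the following hold.*

*i) Let $c$ be a positive integer with $|A\cap W|\le c|\partial A|$ for all $A\subseteq\mathcal N_{L-1}(W)$. If $L/M\ge(c+1)(1+\ln|W|)$, then $W$ is uninformative.*

*ii) If the graph is infinite and connected and $|W|\ge\mu|\partial W|+n$, then $W$ is identifying.*

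*Proof.* See Appendix A. ∎

Thus enclosing about $L/M$ sensors per boundary node is sufficient, and up to a logarithm it is necessary. The logarithm cannot be removed. On the 3-regular tree one may take $c=1$, yet Theorem 3 below gives informative sets of size $e^{O(L/M)}$.

## IV. The Sensor Number for Multiple Network Processes

### A. Trees

In the infinite $d$-regular tree, the $j$-hop neighborhood of a connected set of $k$ nodes has size
$$F_j(k)=k(d-1)^j+2\sum_{i=0}^{j-1}(d-1)^i.$$
Equivalently, $F_0(k)=k$ and $F_j(k)=(d-1)F_{j-1}(k)+2$.

**Theorem 3.** *Let $S$ be any GSO on the infinite $d$-regular tree, $d\ge2$.*

*i) The smallest informative set has exactly $F_r(1)$ nodes, the size of a ball of radius $r$.*

*ii) $F_r(n)\le\sigma\le F_\mu(n)$. In particular, if $\rho$ is an integer, then*
$$\sigma=(L+\rho)(d-1)^\rho+2\sum_{i=0}^{\rho-1}(d-1)^i. \tag{4}$$

*Proof. Upper bounds.* Root the tree, and let $v$ be a deepest node in the support of a nonzero $u\in\mathcal C$. Then $g(S)u$ is nonzero at the descendants of $v$ at distance $\deg g$. So $S$ is free, and Theorem 1 gives $\sigma\le F_\mu(n)$.

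Since $M(r+1)>L+r$, there are polynomials $q_m$ of degree at most $r$, not all zero, with $\sum_mq_mp_m=0$. Then $a_m=q_m(S)\delta_v$ is a nonzero relation on a ball of radius $r$.

For the lower bounds, we degenerate the tree into classical delay lines and count the sensors on each.

*Step 1: Degeneration.* Root the tree at a node or at the midpoint of an edge. Let $t(v)$ be the least number of sensors on an infinite descending path from $v$, counting $v$ itself. Let each node choose as its *heir* a child that minimizes $t$. Following heirs partitions the nodes into rays, and $t(v)$ is the number of sensors at or below $v$ on its ray. Put
$$W_k=\{v\in W:t(v)>k\}.$$
Then $W_0=W$, and a ray with $s$ sensors contains $\max\{s-r,0\}$ nodes of $W_r$.

Let $\phi(v)$ count the heir edges between the root and $v$, and let $\Gamma=\operatorname{diag}(\varepsilon^{-\phi(v)})$. Then
$$(\varepsilon\Gamma S\Gamma^{-1})_{uv}=\varepsilon^{1-\phi(u)+\phi(v)}S_{uv}.$$
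The exponent is zero if $u$ is the heir of $v$, and positive at every other nonzero entry. As $\varepsilon\to0$, the matrix tends entrywise to a direct sum of one-sided weighted shifts, one on each ray. Each shift is free. By (K1)–(K3) and Proposition 3 iii), every choice of root satisfies
$$\kappa_S(W)\le(M-1)|W_r|. \tag{5}$$

*Step 2: Choice of root.* Assume $\kappa_S(W)>0$. We claim that the root can be chosen to be either an edge with nodes of $W_r$ on both sides, or a node that belongs to $W_r$.

Call a side of an edge *heavy* if it meets $W_r$ when that edge is the root. By (5), every edge has a heavy side. If some edge has two, take it as the root.

Otherwise, direct each edge toward its heavy side. A heavy side contains a sensor and $W$ is finite, so there is no infinite directed path. Hence all edges at some node $o$ point toward $o$. Root the tree at $o$. Since $t(v)$ depends only on the subtree below $v$, no branch at $o$ meets $W_r$. Then (5) forces $W_r=\{o\}$.

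*Step 3: Counting.* Let $1\le k\le r$ and $v\in W_k$. Every child $w$ of $v$ has $t(w)\ge k$. The first sensor at or below $w$ on its ray therefore lies in $W_{k-1}$. Its nearest strict ancestor in $W$ is $v$, so different pairs $(v,w)$ give different sensors. This produces $d-1$ nodes of $W_{k-1}$ for each node of $W_k$.

There are at least two more. A node of $W_k$ with no strict ancestor in $W_k$ lies in $W_{k-1}$ and has not been counted. If the root is an edge, each side contains such a node. If the root is a node, it is itself such a node, and it also has a $d$th child. Thus
$$|W_{k-1}|\ge(d-1)|W_k|+2.$$
Iterating and using (5) gives
$$|W|\ge F_r\big(\lceil\kappa_S(W)/(M-1)\rceil\big).$$
The argument of $F_r$ is at least $1$ if $W$ is informative. By Proposition 3 i), it is at least $n$ if $W$ is identifying. ∎

Formula (4) covers two filters of any order. When $\rho$ is not an integer, the two bounds in ii) differ by a factor of at most $d$.

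### B. Lattices

Let the nodes be $\mathbb Z^D$ and let $S_{uv}=w_{u-v}$. We assume that the stencil $w$ is finitely supported, even, and nonnegative away from the origin, and that its support spans $\mathbb R^D$. This includes the adjacency matrix of the grid and, up to sign, its Laplacian.

**Theorem 4.** *On such a lattice, the following hold.*

*i) If a nonzero polynomial in $D$ variables of degree at most $r$ vanishes on $W$, then $W$ is uninformative.*

*ii) $\sigma=\Theta(L+\rho^D)$, with constants that depend only on $D$ and the support of $w$.*

*Proof.* For $a\in\mathcal C$ write $\tilde a(\theta)=\sum_va_ve^{v\cdot\theta}$, where $\theta\in\mathbb R^D$. Then $S$ acts as multiplication by the nonconstant analytic function $\tilde w$, so $S$ is free.

i) Let $P$ vanish on $W$, with degree $k\le r$ and top homogeneous part $P_k$. The function $\tilde w$ is convex and tends to infinity. Fix $\zeta>\tilde w(0)$. The surface $\Sigma=\{\tilde w=\zeta\}$ bounds a compact convex set. On $\Sigma$, the gradient $\nabla\tilde w$ is nonzero and takes every direction. Choose $\theta_0\in\Sigma$ with $P_k(\nabla\tilde w(\theta_0))\neq0$.

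Let $f=(z-\zeta)^r$, suppose that $0\neq b\in\mathcal B_f$, and put $a=f(S)b\ne0$. Near $\theta_0$ write $\tilde a=(\tilde w-\zeta)^jg$, where $j\ge r$ and $g$ is analytic and not identically zero on $\Sigma$. Applying the differential operator $P(\nabla)$ gives
$$P(\nabla)\tilde a=(\tilde w-\zeta)^{j-k}\Big[\tfrac{j!}{(j-k)!}\,P_k(\nabla\tilde w)\,g+(\tilde w-\zeta)g_1\Big]$$
for some analytic $g_1$. This is not identically zero. However, $P(\nabla)\tilde a=\sum_{v\in W}a_vP(v)e^{v\cdot\theta}=0$. Hence $\mathcal B_f=0$, and Proposition 3 ii) applies.

ii) Every set of fewer than $\binom{r+D}{D}$ points satisfies the hypothesis of i). Also, an identifying set has $M|W|\ge\kappa_S(W)\ge ML-1$, so $|W|\ge L$. For the upper bound, apply Theorem 1 to the $\mu$-hop neighborhood of a cube of side $\lceil n^{1/D}\rceil$. ∎

For example, sensors placed along $r$ straight lines of a planar grid reveal nothing, however many there are. Bounding a number of terms by differentiation goes back to Hajós's lemma. Its multivariate form for vanishing at a point [13, Lemma 5] gives $r+1$ terms. Here the signal vanishes along a surface whose normals take every direction, which gives $\binom{r+D}{D}$.

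### C. Random Regular Graphs and Expanders

The exponential cost in Theorem 3 persists on finite networks with cycles.

**Theorem 5.** *Fix $d\ge3$. There is $\gamma_d>0$ such that a uniformly random $d$-regular graph on $N$ nodes has the following property with probability tending to one. For every GSO whose edge weights have one sign, and all $2\le M\le L\le\gamma_d\ln N$,*
$$(d-2)(d-1)^{r-1}n\le\sigma\le F_\mu(n).$$
*In particular, $\sigma=\Theta(L(d-1)^\rho)$, with constants that depend only on $d$.*

*Proof.* See Appendix B. ∎

For longer filters, the neighborhood of a single sensor covers the whole network, and Theorem 2 i) no longer applies. With generic weights, the sensor number is then nearly linear in $N$.

**Theorem 6.** *Consider a graph with $N$ nodes, maximum degree $\Delta$, and generic weights. Suppose that $|A|\le c|\partial A|$ whenever $|A|\le N/2$, and put $L_0=\lceil2M(c+1)(1+\ln N)\rceil$. If $L\ge L_0$, then every set with*
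$$|W|\le \frac{N}{4\Delta^3L_0^2}$$
*is uninformative.*

*Proof.* See Appendix C. ∎

## V. The Sensor Number for a Single Network Process

Following [1, Sec. IV], suppose that one process is recorded every $\tau$ steps. Then $L=M\tau$ and $p_m=\sum_{l<m\tau}h_lz^l$, with one coefficient vector $h\in\mathbb R^L$. Let $\sigma_1$ be the sensor number for this family. Here
$$\rho=\tau+\frac{\tau-1}{M-1}.$$

**Theorem 7.** *In the setting of Theorem 5,*
$$(d-2)(d-1)^{r-1}\mu\le\sigma_1\le F_\mu(n).$$

*Proof.* Replace the snapshots by their successive differences. The $m$th filter becomes an arbitrary polynomial with exponents in $[(m-1)\tau,m\tau-1]$. This interval contains both $\lfloor(m-1)\rho\rfloor$ and $(m-1)r$. The family therefore contains the bank used in Proposition 1, as well as the bank used in Proposition 3 ii) for $f=z^r$. Both proofs carry over, and so does Theorem 1. This gives the upper bound.

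With $L$ parameters, the count in Proposition 3 i) gives at least $L-1$ relations. Hence $\dim\mathcal B_{z^r}\ge\mu$, and inequality (6) of Appendix B gives the lower bound. ∎

In this range of $L$, the number of sensors is exponential in the time between snapshots. Additional snapshots can at best halve the exponent.

## VI. Numerical Values

The table evaluates (4) for $L=9$. Each entry is the exact minimum over all placements and algorithms. With a known input, every entry would be $9$.

| Graph | $M=2$ | $M=3$ | $M=5$ | $M=9$ |
|---|---|---|---|---|
| Path ($d=2$) | 33 | 21 | 15 | 12 |
| 3-regular tree | 4,862 | 238 | 50 | 22 |
| 4-regular tree | 118,097 | 1,133 | 107 | 32 |

On the path, a third process saves twelve sensors. On the 4-regular tree, it divides their number by about one hundred.

## VII. Conclusions

With full observation, a spectrally rich input is enough to identify coprime graph filters. With partial observation, the geometry of the graph also matters. The number of sensors is polynomial in $L$ on lattices, exponential in $L/M$ on trees and random regular graphs, and nearly linear in $N$ for logarithmically long filters on generically weighted expanders.

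Our results concern noiseless data. We have not determined the exact sensor number on trees for noninteger $\rho$, the leading constant on lattices, or whether Theorem 6 holds for unweighted random regular graphs.

## Appendix A: Proof of Theorem 2

*Step 1: Eigenvector minors.* We show that, for generic weights on a finite connected graph, the spectrum is simple and all square minors of the eigenvector matrix are nonzero. Genericity statements of this kind are known; see [11] and the work of Emmrich cited there.

Work with complex symmetric matrices that are supported on the edges and the diagonal and have simple spectrum. The vanishing of some minor is an algebraic condition, so it suffices to show that it does not always hold. Near a diagonal matrix $S_0$ with distinct entries, the eigenlines are analytic and are labeled by the nodes.

Vary only the weight $\beta$ of an edge $uv$. The two affected eigenvalues have the form $\alpha\pm\sqrt{\alpha'^2+\beta^2}$ with $\alpha'\ne0$. A loop around one branch point, avoiding eigenvalue collisions, exchanges their eigenlines and fixes the others. Since the graph is connected, these transpositions generate all permutations.

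Suppose that the minor with rows $I$ and columns $J$ vanished identically near $S_0$. By analytic continuation, so would the minor with rows $I$ and columns $I$. But that minor is nonzero at $S_0$.

*Step 2: A covering criterion.* We show that $W$ is uninformative for generic weights if it is covered by disjoint finite connected sets, each with at least $L$ nodes and at most $L/M$ sensors.

Set all weights outside these sets, and between them, to zero. By (K1) and (K3), it suffices to treat one set, with $s\ge L$ nodes and $1\le k\le L/M$ sensors. In its eigenbasis, the signals supported on the sensors form a $k$-dimensional space $U\subseteq\mathbb R^s$. By Step 1, the vectors of $U$ that vanish at $j\le k$ given coordinates form a space of dimension $k-j$. Filters act by the entrywise product $\varphi\circ u$, and their frequency responses $\varphi$ fill a subspace of dimension $L$.

Let $X\subset\mathbb R^s$ be a subspace of dimension at most $(M-1)k$. Call $\varphi$ *bad* if $\varphi\circ u\in X$ for some unit vector $u\in U$. If $u$ has exactly $j$ zeros, then $\varphi$ is determined by $u$, by $\varphi\circ u$, and by $j$ free entries. The bad vectors therefore form a semialgebraic set of dimension at most
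$$(k-j-1)+(M-1)k+j=Mk-1<L.$$
So some frequency response is not bad. Choose $\varphi_1,\dots,\varphi_M$ successively, taking $X=\sum_{i<m}\varphi_i\circ U$ at step $m$. The resulting bank has no nonzero relation.

*Step 3: Flows.* The *load* of a node is its demand plus its incoming flow. We use two facts.

(a) Let the nodes of a finite set $X$ have demands in $[0,1]$. Suppose that every $A\subseteq X$ has total demand at most $c|\partial A|$. Then the demands can be routed to $\partial X$ with loads at most $c+1$. Indeed, if deleting a node set $C$ cuts off exactly the set $A\subseteq X$ from $\partial X$, then $\partial A\subseteq C$. The capacity $(c+1)|C|$ is thus at least the demand in $A\cup C$, and the max-flow min-cut theorem applies.

(b) The confluent flow theorem of Chen et al. [12] states the following. Suppose that the demands in a finite directed graph can be routed to $k$ sinks with loads at most $\lambda$. Then the nodes with positive demand are covered by disjoint trees, each rooted at a sink and each with total demand at most $\lambda(1+\ln k)$.

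To prove i), apply (a) with $X=\mathcal N_{L-1}(W)$ and unit demands on $W$. The capacities are integers, so the flow can be taken integral. It then uses at most $|W|$ sinks. By (b), $W$ is covered by disjoint trees, each with at most $(c+1)(1+\ln|W|)\le L/M$ sensors. A tree that contains a sensor also reaches distance $L$ from $W$, so it has at least $L$ nodes. Step 2 applies.

*Step 4: Proof of ii).* A finitely supported eigenvector of $S$ would be an eigenvector of the principal submatrix on a strictly larger finite connected set. It would have a zero entry there, contrary to Step 1. So $S$ is free.

A signal $u$ supported on $W$ lies in $\mathcal U(W)$ if $Su,\dots,S^\mu u$ vanish on $\partial W$. Hence $\dim\mathcal U(W)\ge|W|-\mu|\partial W|\ge n$, and Theorem 1 applies. ∎

## Appendix B: Proof of Theorem 5

*Step 1: Local sparsity.* Let $\epsilon=C_d/\ln N$, with $C_d$ a large constant. With probability tending to one, every set of $s\le\sqrt N$ nodes spans at most $(1+\epsilon)s$ edges. This is a standard first-moment estimate. Put $k=\lfloor(1+\epsilon)s\rfloor+1$, so that $k-s\ge(1+\epsilon s)/2$. In the pairing model, the expected number of $s$-sets spanning at least $k$ edges is at most
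$$\binom Ns2^{ds}\Big(\frac{2s}N\Big)^k\le(2^{d+1}e)^s\Big(\frac2{\sqrt N}\Big)^{(1+\epsilon s)/2}.$$
For large $C_d$, the sum over $s$ is $O(N^{-1/4})$. Conditioning on a simple graph costs a constant factor [14].

Choose $\gamma_d$ so small that, for large $N$, the following hold:

- $2\epsilon(3r+1)<1$;
- balls of radius $2L$ have at most $\sqrt N$ nodes;
- $|\mathcal N_{L-1}(W)|\le\sqrt N$ whenever $|W|\le F_\mu(n)$.

By sparsity, a ball of radius $2L$ is not a whole component. So there is a shortest path with $n$ nodes. Its $\mu$-hop neighborhood has at most $F_\mu(n)$ nodes, and Theorem 1 ii) gives the upper bound.

*Step 2: Private nodes.* Let $B\neq\emptyset$ satisfy $|\mathcal N_r(B)|\le\sqrt N$. Call $u$ *private* for $v\in B$ if there is exactly one walk of length at most $r$ from $B$ to $u$, and this walk starts at $v$ and has length $r$. We claim that some $v\in B$ has at least $(d-2)(d-1)^{r-1}$ private nodes.

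Let $H$ be the subgraph induced on $\mathcal N_r(B)$. Repeatedly delete nodes outside $B$ of degree at most one, and call the result $H'$. Paths between surviving nodes survive, so every node of $H'$ is within distance $r$ of $B$ in $H'$.

Suppose that every node of $B$ had degree at least three in $H'$. Let $H'$ have $s$ nodes, and put $\xi=\sum_v(\deg_{H'}v-2)\le2\epsilon s$. There are at most $\xi$ nodes of degree at least three, and their degrees sum to at most $3\xi$. Every other node is reached from one of them in at most $r$ steps through nodes of degree two. Thus $s\le(3r+1)\xi<s$, a contradiction.

So some $v\in B$ has lost at least $d-2$ neighbors. Each lost neighbor is the root of a tree in $H$ that avoids $B$ and is attached only by its edge to $v$. Nodes at distance less than $r$ from $v$ have all their neighbors in $H$. Each such tree therefore has $(d-1)^{r-1}$ nodes at distance $r$ from $v$. Walks of length at most $r$ from $B$ stay in $H$, so these nodes are private.

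*Step 3: Peeling.* Let $|W|\le F_\mu(n)$ and $f=z^r$. If $\mathcal B_f\ne0$, let $B$ be the union of the supports of its members. Then $\mathcal N_r(B)\subseteq\mathcal N_{L-1}(W)$, so Step 2 gives a node $v$. At a private node $u$ of $v$, the value $(S^rb)_u$ is a fixed nonzero multiple of $b_v$. Since $b_v\ne0$ for some $b\in\mathcal B_f$, we have $u\in W$.

Pass to the subspace $b_v=0$ and repeat. Later private nodes lie in $\mathcal N_r(B\setminus\{v\})$, so they are new. Each round lowers the dimension by one, and therefore
$$|W|\ge(d-2)(d-1)^{r-1}\dim\mathcal B_{z^r}. \tag{6}$$
If $W$ is identifying, Proposition 3 gives $\dim\mathcal B_{z^r}\ge n$. ∎

## Appendix C: Proof of Theorem 6

Since $\kappa_S(W)$ does not increase with $L$, we may take $L=L_0$. We may also assume $W\ne\emptyset$, so that $N\ge L$.

The graph is connected. Partition it into connected *clusters* with between $L$ and $\Delta L$ nodes. To do so, root a spanning tree at a leaf and repeatedly cut off a minimal subtree with at least $L$ nodes. Merge any remainder with the last piece. Put $\eta=1/(\Delta L)$.

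We first spread the sensors out. Give each sensor unit demand, let every node absorb up to $\eta$, and bound all loads by $c+1$. Consider a cut that deletes a node set $C$ and leaves the set $A$ reachable from the source. Then $\partial A\subseteq C$, and the capacity of the cut is at least
$$(c+1)|C|+\eta|A|+|W\setminus(A\cup C)|.$$
If $|A|\le N/2$, this is at least $|W|$ by expansion. Otherwise it is at least $\eta N/2\ge|W|$. So a feasible flow exists.

Take a feasible flow of minimum total length. Any node that forwards flow absorbs exactly $\eta$, since otherwise part of a path could stop there. At most $|W|/\eta$ nodes forward flow, and these include all sensors. The flow therefore touches at most $(\Delta+1)|W|/\eta$ nodes. Let $X$ be the union of the clusters that it touches. Then
$$|X|\le2\Delta^3L^2|W|\le N/2.$$

By fact (a) of Appendix A, scaled by $\eta$, the absorbed amounts can be routed on to $\partial X$ with loads at most $(c+1)\eta$. Contract each cluster outside $X$ to a sink. In the combined flow, each sink has load at most $c+1$, and each node of $X$ has load at most $2(c+1)$.

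By fact (b), $W$ is covered by disjoint trees rooted at these sinks, each with at most $2(c+1)(1+\ln N)\le L/M$ sensors. Undoing the contraction turns each tree into a connected set with at least $L$ nodes. Step 2 of Appendix A completes the proof. ∎
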